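# Offline Zero-Sum Markov Games Against Covered Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discounted two-player zero-sum Markov game with $S$ states, action sets of sizes $A$ and $B$, and effective horizon $H=\frac1{1-\gamma}$. An $\varepsilon$-Nash equilibrium is known to be learnable from $\widetilde O(C^\star S(A+B)H^3/\varepsilon^2)$ offline samples, where $C^\star$ is the unilateral concentrability coefficient. We ask which opponents are responsible for the factor $A+B$.

Call a policy $C$-covered if it meets, with constant $C$, the requirement that unilateral concentrability places on an equilibrium policy. We propose a value iteration that brings the duality gap against all $C$-covered opponents below $\varepsilon$ with $\widetilde O(CSH^3/\varepsilon^2)$ samples when the behavior policy is known. An unknown behavior policy costs $\widetilde O(CS\min\{A,B\}H^2/\varepsilon)$ more. The equilibrium need not be covered. When it is, the algorithm also estimates the value of the game. Matching lower bounds determine the minimax sample complexity up to logarithmic factors, for the value and for every $C\ge C^\star$, with and without knowledge of the behavior policy.

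**Keywords:** zero-sum Markov games, offline RL, unilateral coverage, exploitability, value estimation, minimax optimality

## 1 Introduction

Many competitive decision problems must be solved from logs of past play, because experimenting against a live adversary is too costly. The basic model is the two-player zero-sum Markov game, learned from a fixed set of transitions. What can be learned depends on how well the logs cover the game.

**Coverage with one player and with two.** In single-agent offline reinforcement learning (RL), a pessimistic learner competes with every policy that the data cover (Xie et al., 2021). If an optimal policy is covered with coefficient $C$, the tabular sample complexity is $\widetilde O(CSH^3/\varepsilon^2)$, with no factor for the number of actions (Li et al., 2024).

For games, Cui and Du (2022a) showed that the data must also cover unilateral deviations from an equilibrium. Under this condition, the algorithm VI-LCB-Game of Yan, Li, Chen and Fan (2022) reaches duality gap $\varepsilon$ with

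$$\widetilde O\big(C^\star S(A+B)H^3/\varepsilon^2\big)\tag{1.1}$$

samples. Their bound also holds for a clipped version of $C^\star$, for which they prove it optimal.

The coefficient $C^\star$ is the larger of two numbers, one for each equilibrium policy, and each number makes sense for an arbitrary policy. The duality gap, however, tests the learner against all opponents, including those covered far worse than the equilibrium. This leads to a question that we have not seen raised:

*How many samples are needed to be unexploitable by every opponent that is itself covered by the data?*

These opponents may know the game, the dataset and the learned policy. They typically form a class of full dimension, so a union bound over policies brings back the factor $A+B$.

**An overview of main results.** We answer the question up to logarithmic factors. For $A\ge B$, the minimax sample complexities are as follows.

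| Goal | Behavior policy known | Extra cost if it is unknown |
|---|---|---|
| Value of the game, or gap against $C^\star$-covered opponents | $C^\star SH^3/\varepsilon^2$ | $BC^\star SH^2/\varepsilon$ |
| Gap against $C$-covered opponents, $C\ge C^\star$ | $\min\{C,AC^\star\}SH^3/\varepsilon^2$ | $\min\{BC,AC^\star\}SH^2/\varepsilon$ |

In the leading term, the full action factor in (1.1) is therefore paid only for opponents covered about $A$ times worse than the equilibrium.

Our algorithm, Skew-VI, solves a single game in which the two players carry count-based penalties of opposite signs. It rests on a uniform concentration inequality that splits the estimation error into two parts, each controlled by the coverage of one player alone.

**Notation.** We write $\Delta(\mathcal X)$ for the probability simplex on $\mathcal X$, and $V(\rho)=\sum_s\rho(s)V(s)$. For a function $Q(s,a,b)$, the symbol $Q(s)$ denotes the $A\times B$ matrix at state $s$. The notation $\widetilde O$ hides logarithmic factors. We assume $A\ge B$, since the players can be exchanged by replacing $r$ with $1-r$.

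## 2 Problem formulation

### 2.1 Preliminaries

The game has state space $\mathcal S$, actions $\mathcal A$ for the max-player and $\mathcal B$ for the min-player, transition kernel $P$, rewards $r(s,a,b)\in[0,1]$, and discount factor $\gamma$. Policies $\mu:\mathcal S\to\Delta(\mathcal A)$ and $\nu:\mathcal S\to\Delta(\mathcal B)$ are stationary. Their expected discounted return is $V^{\mu,\nu}\in[0,H]^S$.

A Nash equilibrium (NE) is a pair $(\mu^\star,\nu^\star)$ with $V^{\mu,\nu^\star}\le V^\star\le V^{\mu^\star,\nu}$ for all $\mu,\nu$, where $V^\star=V^{\mu^\star,\nu^\star}$. For a given initial distribution $\rho$, the occupancy measure is

$$d^{\mu,\nu}(s,a,b)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a,b_t=b\mid s_0\sim\rho;\mu,\nu).$$

Its state marginal is $d^{\mu,\nu}(s)$.

### 2.2 Offline dataset and covered opponents

We observe $N$ independent tuples $(s_i,a_i,b_i,s_i')$ and their rewards, where $(s_i,a_i,b_i)\sim d_{\mathsf b}$ and $s_i'\sim P(\cdot\mid s_i,a_i,b_i)$. The *behavior policy* $\pi_{\mathsf b}(a,b\mid s)$ is the conditional law of the actions under $d_{\mathsf b}$. It may be known or, as in Yan et al. (2022), unknown.

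**Definition 1.** With the convention $0/0=0$, let

$$\mathsf C(\mu)=\sup_{\nu,s,a,b}\frac{d^{\mu,\nu}(s,a,b)}{d_{\mathsf b}(s,a,b)},\qquad \mathsf C(\nu)=\sup_{\mu,s,a,b}\frac{d^{\mu,\nu}(s,a,b)}{d_{\mathsf b}(s,a,b)}.$$

A policy is *$C$-covered* if its coefficient is at most $C$. The *covered duality gap* is

$$\mathsf{Gap}_C(\widehat\mu,\widehat\nu)=\sup_{\mathsf C(\mu)\le C}V^{\mu,\widehat\nu}(\rho)-\inf_{\mathsf C(\nu)\le C}V^{\widehat\mu,\nu}(\rho).$$

The unilateral concentrability coefficient is $C^\star=\max\{\mathsf C(\mu^\star),\mathsf C(\nu^\star)\}$. We write $C^\star\le C_0$ if this holds for some NE. It is always true that $C^\star\ge A$.

The usual duality gap is $\mathsf{Gap}_\infty$. If $C^\star\le C$, then $V^\star(\rho)$ lies between the infimum and the supremum above. In that case, $\mathsf{Gap}_C\le\varepsilon$ implies that each learned policy secures the Nash value, up to $\varepsilon$, against every $C$-covered opponent.

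## 3 Algorithm and main theory

### 3.1 Algorithm design

**The empirical game.** Let $N(s,a,b)$ and $N(s)$ be the visit counts. The two settings differ only in the following choices.

| Behavior policy | $n(s,a,b)$ | $\bar n(s,a,b)$ | $\alpha$ | $\kappa$ |
|---|---|---|---|---|
| unknown | $N(s,a,b)$ | $\max\{n,1\}$ | $1$ | $B$ |
| known | $N(s)\,\pi_{\mathsf b}(a,b\mid s)$ | $\max\{n,\pi_{\mathsf b}(a,b\mid s),1/B\}$ | $1/(NB)$ | $2$ |

Here $\alpha$ is a step size, and $\kappa$ appears only in the guarantees. Call an entry $(s,a,b)$ *blank* if $n<\bar n$. For $V\in[0,H]^S$, set $\widehat Q_V=H$ on blank entries. On the other entries, set

$$\widehat Q_V(s,a,b)=\gamma V(s)+\frac1{n(s,a,b)}\sum_{i:\,(s_i,a_i,b_i)=(s,a,b)}\big[r(s,a,b)+\gamma V(s_i')-\gamma V(s)\big].$$

When the behavior policy is unknown, this is the usual plug-in estimate. When it is known, this is an importance-weighted estimate with a baseline.

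**Penalties of opposite signs.** For $x\in\Delta(\mathcal A)$ and $y\in\Delta(\mathcal B)$, one sample at a nonblank entry $(s,a,b)$ enters $x^\top\widehat Q_V(s)y$ with weight $x_ay_b/\bar n(s,a,b)$. We use the sums of the column maxima and of the row maxima of these weights:

$$\phi_s(x,y)=\sum_b\max_a\frac{x_ay_b}{\bar n(s,a,b)},\qquad \psi_s(x,y)=\sum_a\max_b\frac{x_ay_b}{\bar n(s,a,b)}.$$

If $x$ is well covered against every column, then $\phi_s(x,y)$ is small for every $y$. Likewise, good coverage of $y$ makes $\psi_s$ small for every $x$. The penalized payoff is

$$f_s(x,y;V)=x^\top\widehat Q_V(s)y-\lambda\phi_s(x,y)+\lambda\psi_s(x,y).\tag{3.1}$$

The function $\phi_s$ is convex in $x$ and linear in $y$, and the reverse holds for $\psi_s$. Hence $f_s$ is concave in $x$ and convex in $y$, and it has a saddle point.

We will show that the estimation error is at most $\lambda(\phi_s+\psi_s)$, plus a variance term, uniformly in $(x,y)$. In each player's guarantee, the signs in (3.1) cancel that player's own term and double the opponent's.

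**Value iteration.** Define

$$\mathcal T(V)(s)=\mathsf{clip}_{[0,H]}\Big[(1-\alpha)V(s)+\alpha\max_x\min_yf_s(x,y;V)\Big].$$

This map is a $(1-\alpha/H)$-contraction (Lemma 1). One application requires solving $S$ concave–convex problems.

> **Algorithm 1 (Skew-VI).**
>
> **Input:** the data, an accuracy $\varepsilon\in(0,H]$, and $\delta\in(0,1)$.
>
> 1. Set $L=\log\big(16SN^2(A+B)^3/\delta\big)$ and $\lambda=256H^2L/\varepsilon$.
> 2. Iterate $\mathcal T$ to its fixed point $\widehat V$.
> 3. For each $s$, let $(\widehat\mu(s),\widehat\nu(s))$ be a saddle point of $f_s(\cdot,\cdot;\widehat V)$.
>
> **Output:** $\widehat V$ and $(\widehat\mu,\widehat\nu)$.

We state the guarantees for the exact fixed point and exact saddle points.

### 3.2 Theoretical guarantees

Our main result makes no assumption on $d_{\mathsf b}$. It is proved in Appendix B.

**Theorem 1.** *There is a universal constant $c_1$ such that the following holds with probability at least $1-\delta$. For every $C$ satisfying*

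$$N\ge c_1\,CS\left(\frac{H^3L^2}{\varepsilon^2}+\frac{\kappa H^2L}{\varepsilon}\right),$$

*all $C$-covered policies $\mu$ and $\nu$ obey*

$$V^{\mu,\widehat\nu}(\rho)-\frac\varepsilon2\ \le\ \widehat V(\rho)\ \le\ V^{\widehat\mu,\nu}(\rho)+\frac\varepsilon2 .$$

*In particular, $\mathsf{Gap}_C(\widehat\mu,\widehat\nu)\le\varepsilon$. If also $C^\star\le C$, then $|\widehat V(\rho)-V^\star(\rho)|\le\varepsilon/2$.*

**Remark 1.** The algorithm needs neither $C$ nor $C^\star$. For fixed $\varepsilon$, the class of opponents it defends against grows with $N$.

**Remark 2.** The main difficulty is uniformity over opponents. To estimate only the value of a matrix game whose entries are all well sampled, it suffices to control the error along the fixed vectors $\mu^\star$ and $\nu^\star$. In $\mathsf{Gap}_C$, both arguments of the bilinear form depend on the data.

For $C_0\le C\le\infty$ with $C_0$ finite, define

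$$N_{\mathsf{kn}}(C)=\min\{C,AC_0\}\frac{SH^3}{\varepsilon^2},\qquad N_{\mathsf{un}}(C)=N_{\mathsf{kn}}(C)+\min\{BC,AC_0\}\frac{SH^2}{\varepsilon}.$$

Let $N_\bullet$ stand for $N_{\mathsf{kn}}$ if the behavior policy is known, and for $N_{\mathsf{un}}$ otherwise.

**Corollary 1.** *Suppose $\gamma\ge1/2$ and $C^\star\le C_0\le C$. With probability at least $1-\delta$, one can achieve $\mathsf{Gap}_C\le\varepsilon$ from $\widetilde O(N_\bullet(C))$ samples, and estimate $V^\star(\rho)$ within $\varepsilon$ from $\widetilde O(N_\bullet(C_0))$ samples.*

Every term in these bounds is necessary, as we prove in Appendix D.

**Theorem 2.** *There is a universal constant $c_2>0$ with the following property. Let $S\ge3$, $A\ge B\ge2$, $\gamma\ge1/2$ and $16A\le C_0\le C$. Put $K=\lceil\log_2(400SAB)\rceil$, and let $\varepsilon\le c_2H/K^{5/2}$.*

1. *If $N\le c_2N_\bullet(C)/K^2$, then every algorithm has $\mathsf{Gap}_C>\varepsilon$ with probability at least $1/10$ on some instance with $C^\star\le C_0$.*
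2. *If $N\le c_2N_\bullet(C_0)/K^2$, then every estimator of $V^\star(\rho)$ errs by more than $\varepsilon$ with probability at least $1/10$ on some instance with $C^\star\le C_0$.*

We compare these results with the closest earlier bounds.

- **Against (1.1).** At $C=C^\star$, the leading term improves by the factor $A+B$, both for the covered gap and for the value. Theorem 2 shows that this gain is impossible at $C=\infty$.
- **Against policy-class bounds.** The bounds of Cui and Du (2022b) and Zhang et al. (2023) scale with the logarithmic size of a policy class. For the covered class, this is in general of order $A+B$ per state. Theorem 1 has no such factor.
- **Fewer samples than entries.** Let $d_{\mathsf b}$ be uniform and known, and let all entries of $\rho$ and $P$ be at most $2/S$. A policy whose action probabilities are at most $1/\sigma$ times uniform is then $(2A/\sigma)$-covered. Skew-VI handles all such opponents with $\widetilde O(SAH^3/(\sigma\varepsilon^2))$ nonadaptive samples. Here even the clipped bound of Yan et al. is $\widetilde O(SABH^3/\varepsilon^2)$. Their lower estimate of the Q-function is zero at every entry seen fewer than logarithmically many times.

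## 4 Related works

**Offline Markov games.** Unilateral coverage is due to Cui and Du (2022a), and Zhong et al. (2022) gave a linear counterpart. Cui and Du (2022b) introduced penalties that depend on mixed strategies rather than single entries, an idea that we also use. Their algorithm, like VI-LCB-Game, solves a separate pessimistic problem for each player with valid confidence bounds. Our $\widehat V$ is not a confidence bound for $V^\star$ in either direction.

Abe and Kaneko (2020) study off-policy estimation of exploitability under uniform coverage. Regularizers of opposite signs appear in offline KL-regularized games (Zhang et al., 2026; Chen et al., 2026). There they are part of the objective, whereas our guarantees concern the unregularized game.

**Restricted deviations.** Zhang et al. (2023) measure equilibrium gaps within a prescribed policy class. The smooth Nash equilibria of Daskalakis et al. (2023) allow only deviations with bounded density relative to the uniform distribution. For one state and uniform data, covered opponents are deviations of that kind.

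**Techniques.** The leave-one-out construction comes from Agarwal et al. (2020), and the total-variance argument from Azar et al. (2013). Yan et al. (2022) used both for offline games, and our first hard instance adapts their Bayesian lower bound. Lemma 2 resembles Chevet's inequality for Gaussian bilinear forms, and its proof uses the sorting-into-blocks device of compressed sensing (Candès et al., 2006).

Our other two hard instances use moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Ma et al. (2021) separated known from unknown behavior policies for the evaluation of a fixed bandit policy.

## 5 Discussion

Against covered opponents, an offline zero-sum Markov game has the same leading sample complexity as a single-agent problem with the same coverage coefficient. The numbers of actions enter in only two further ways: through poorly covered opponents, and through unseen entries when the behavior policy is unknown.

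We have not optimized the logarithmic factors, and Theorem 2 omits accuracies within a polylogarithmic factor of $H$. It also remains open whether one efficiently computable policy attains the optimal error at every coverage level $C$ simultaneously.

## A Additional notation

For $V\in[0,H]^S$ and a transition $(s,a,b,s')$, let

$$\xi_V=r(s,a,b)+\gamma V(s')-\gamma V(s),\qquad\text{so that }|\xi_V|\le H.$$

With expectations over $s'\sim P(\cdot\mid s,a,b)$, define

$$Q_V(s,a,b)=\gamma V(s)+\mathbb E\xi_V\in[0,H],\qquad \Sigma_V(s,a,b)=\mathbb E\xi_V^2.$$

Let $E_V=\widehat Q_V-Q_V$ on nonblank entries and $E_V=0$ on blank ones. Put $\eta=8L/\lambda=\varepsilon/(32H^2)$, so that $\eta\le1/(4H)$. Finally, let

$$\Gamma(\nu)=\max_{\mu\text{ deterministic}}\ \sum_s\max_{a,b}\frac{d^{\mu,\nu}(s,a,b)}{d_{\mathsf b}(s,a,b)},$$

and define $\Gamma(\mu)$ symmetrically. Then $1\le\Gamma(\cdot)\le S\,\mathsf C(\cdot)$.

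## B Proof of Theorem 1

We prove a stronger statement, which does not use $A\ge B$.

**Theorem 3.** *With probability at least $1-\delta$, all policies $\mu,\nu$ satisfy*

$$V^{\mu,\widehat\nu}(\rho)-\widehat V(\rho)\le\frac\varepsilon4+\frac{48HL\lambda\,\Gamma(\mu)}N,\tag{B.1}$$

$$\widehat V(\rho)-V^{\widehat\mu,\nu}(\rho)\le\frac\varepsilon4+\frac{16HL(3\lambda+\kappa H)\,\Gamma(\nu)}N.\tag{B.2}$$

The displayed inequalities of Theorem 1 follow from $\Gamma\le S\mathsf C$. For the value, take $(\mu,\nu)=(\mu^\star,\nu^\star)$ and use $V^{\widehat\mu,\nu^\star}\le V^\star\le V^{\mu^\star,\widehat\nu}$.

The proof of Theorem 3 first records basic properties of the algorithm. It then bounds the error of one Bellman step, and finally sums these errors along trajectories. The three lemmas are proved in Appendix C.

### B.1 Step 1: basic properties

**Lemma 1.**

1. *$\mathcal T$ is a $(1-\alpha/H)$-contraction on $[0,H]^S$ in the $\ell_\infty$ norm.*
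2. *For every $(s,a)$, the sum of $\bar n(s,a,b)$ over the blank entries $(s,a,b)$ is at most $\kappa$.*
3. *With probability at least $1-\delta/2$, we have $\bar n\ge Nd_{\mathsf b}/(8L)$ at every entry.*

### B.2 Step 2: splitting the error between the players

**Lemma 2.** *With probability at least $1-\delta/2$, for all $s$, $x\in\Delta(\mathcal A)$ and $y\in\Delta(\mathcal B)$,*

$$\big|x^\top E_{\widehat V}(s)y\big|\le\eta\,x^\top\Sigma_{\widehat V}(s)y+\lambda\phi_s(x,y)+\lambda\psi_s(x,y)+\frac HN.$$

We work on the events of Lemmas 1 and 2. On blank entries we have $0\le\widehat Q_{\widehat V}-Q_{\widehat V}\le H$. By Lemma 1(2),

$$\sum_{(a,b)\text{ blank}}x_ay_b=\sum_{(a,b)\text{ blank}}\bar n(s,a,b)\,\frac{x_ay_b}{\bar n(s,a,b)}\le\kappa\,\psi_s(x,y).$$

Substituting this bound and Lemma 2 into (3.1) gives

$$f_s(x,y;\widehat V)\ge x^\top\big[Q_{\widehat V}(s)-\eta\Sigma_{\widehat V}(s)\big]y-2\lambda\phi_s(x,y)-\frac HN,\tag{B.3}$$

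$$f_s(x,y;\widehat V)\le x^\top\big[Q_{\widehat V}(s)+\eta\Sigma_{\widehat V}(s)\big]y+(2\lambda+\kappa H)\psi_s(x,y)+\frac HN.\tag{B.4}$$

Each inequality involves only one of the two penalties.

### B.3 Step 3: summing along trajectories

**Lemma 3.** *Fix $V\in[0,H]^S$, policies $\mu,\nu$, and a function $\beta\ge0$ on $\mathcal S$. Let*

$$D(s)=\mu(s)^\top Q_V(s)\nu(s)-V(s),\qquad v(s)=\mu(s)^\top\Sigma_V(s)\nu(s).$$

*Suppose that, for one fixed sign, $\pm D\le\eta v+\beta$ at all states. Then, with the same sign,*

$$\pm\big(V^{\mu,\nu}(\rho)-V(\rho)\big)\le8\eta H^2+2H\sum_sd^{\mu,\nu}(s)\beta(s).$$

Fix any $\nu$, and consider Lemma 3 for $\widehat V$ and $(\widehat\mu,\nu)$. If $\widehat V(s)=0$, then $D(s)\ge0$. If $\widehat V(s)>0$, the fixed-point equation and the saddle-point property give

$$\widehat V(s)\le\max_x\min_yf_s(x,y;\widehat V)\le f_s\big(\widehat\mu(s),\nu(s);\widehat V\big).$$

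Together with (B.4), this shows that $-D\le\eta v+\beta$ at all states, where

$$\beta(s)=(2\lambda+\kappa H)\,\psi_s\big(\widehat\mu(s),\nu(s)\big)+H/N.$$

With $\nu$ frozen, the max-player faces a Markov decision process. Give it the reward $\max_b\nu(b\mid s)/\bar n(s,a,b)$ at $(s,a)$. The normalized return of $\widehat\mu$ is then $\sum_sd^{\widehat\mu,\nu}(s)\psi_s(\widehat\mu(s),\nu(s))$. Some deterministic policy is optimal in this process, so Lemma 1(3) yields

$$\sum_sd^{\widehat\mu,\nu}(s)\,\psi_s\big(\widehat\mu(s),\nu(s)\big)\le\max_{\mu\text{ deterministic}}\sum_s\max_{a,b}\frac{d^{\mu,\nu}(s,a,b)}{\bar n(s,a,b)}\le\frac{8L\,\Gamma(\nu)}N.$$

Lemma 3 now gives (B.2), because $8\eta H^2=\varepsilon/4$ and $2H^2\le16HL\lambda\Gamma(\nu)$.

For (B.1), consider $(\mu,\widehat\nu)$. If $\widehat V(s)=H$, then $D(s)\le0$. Otherwise $\widehat V(s)\ge f_s(\mu(s),\widehat\nu(s);\widehat V)$. By (B.3), we have $D\le\eta v+\beta$ with $\beta(s)=2\lambda\phi_s(\mu(s),\widehat\nu(s))+H/N$. Freezing $\mu$ bounds the occupancy-weighted sum of $\phi_s$ by $8L\Gamma(\mu)/N$, as above. Lemma 3 completes the proof. ∎

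### B.4 Proof of Corollary 1

The claim about the value is Theorem 1 with $C=C_0$.

For the gap, suppose first that $C\ge AC_0$. We use Theorem 3 of Yan et al. (2022). For $\gamma\ge1/2$ and a universal constant $c$, it gives $\mathsf{Gap}_\infty\le\varepsilon$ with probability $1-\delta$ once $N\ge cC^\star S(A+B)H^3\varepsilon^{-2}\log(N/\delta)$. It does not require the behavior policy.

Now let $C<AC_0$. Theorem 1 suffices if the behavior policy is known or if $BC\le AC_0$. In the remaining case, add (B.1) to (B.2) at $\nu=\nu^\star$. With

$$\widetilde O\big(CSH^3/\varepsilon^2+BC_0SH^2/\varepsilon\big)$$

samples, this gives $V^{\mu,\widehat\nu}(\rho)\le V^\star(\rho)+\varepsilon$ for all $C$-covered $\mu$. A second run with the players exchanged yields the corresponding $\widehat\mu$, with $A$ in place of $B$. Halving $\varepsilon$ and $\delta$ finishes the proof. ∎

## C Auxiliary lemmas for Theorem 1

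### C.1 Proof of Lemma 1

(1) On a nonblank entry, $\tau=N(s,a,b)/n(s,a,b)$ is at most $1/\alpha$. The quantity $(1-\alpha)V(s)+\alpha\widehat Q_V(s,a,b)$ is affine in $V$. The terms $V(s_i')$ have nonnegative coefficients summing to $\alpha\gamma\tau$. The remaining coefficient of $V(s)$ is

$$1-\alpha+\alpha\gamma-\alpha\gamma\tau\ge(1-\alpha)(1-\gamma)\ge0.$$

The coefficients thus sum to $1-\alpha/H$. On a blank entry they sum to $1-\alpha$. Averaging over $(x,y)$, adding penalties that do not depend on $V$, taking the max-min and clipping all preserve the Lipschitz bound.

(2) For an unknown behavior policy, each blank entry has $\bar n=1$. For a known one, each blank entry has $\bar n\le\pi_{\mathsf b}(a,b\mid s)+1/B$. Sum over $b$.

(3) A binomial variable $X$ with mean $m$ satisfies $\max\{X,1\}\ge m/(8L)$ with probability at least $1-e^{-L}$. This is trivial if $m\le8L$, and otherwise $\mathbb P(X<m/2)\le e^{-m/8}$. Apply this to all $N(s,a,b)$, or to all $N(s)$, and use $SABe^{-L}\le\delta/2$. ∎

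### C.2 Proof of Lemma 2

If the behavior policy is unknown, condition on all the triples $(s_i,a_i,b_i)$. If it is known, condition only on the states $s_i$. In both cases the samples remain independent, $\bar n$ and the set of blank entries are fixed, and $n(s,a,b)$ is the conditional mean of $N(s,a,b)$.

**Step 1: one matrix of weights.** Fix $s$ and $V\in[0,H]^S$. Let $z\ne0$ be a fixed nonnegative matrix that vanishes on blank entries. Put

$$t=\max_{a,b}\frac{z_{ab}}{\bar n(s,a,b)},\qquad Y_i=\frac{z_{a_ib_i}}{\bar n(s,a_i,b_i)}\,\xi_V(s,a_i,b_i,s_i')\quad\text{for }i\text{ with }s_i=s.$$

Then

$$\sum_i(Y_i-\mathbb EY_i)=\langle z,E_V(s)\rangle,\qquad\sum_i\mathbb EY_i^2\le t\,\langle z,\Sigma_V(s)\rangle,\qquad|Y_i|\le tH.$$

Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to $u=\pm\eta Y_i/t$. Markov's inequality gives, for every $\ell>0$,

$$\mathbb P\Big(|\langle z,E_V(s)\rangle|>\eta\langle z,\Sigma_V(s)\rangle+t\ell/\eta\Big)\le2e^{-\ell}.\tag{C.1}$$

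**Step 2: decomposition into shells.** Let $M=7N^2(A+B)^2$, and let $x,y$ have coordinates in $\{0,1/M,\dots,1\}$. We do not require them to sum to one.

Call each row and each column a *line*. Its weight is the largest value of $x_ay_b/\bar n(s,a,b)$ on it. Sort the lines so that their weights satisfy $w_1\ge\dots\ge w_{A+B}$. By definition,

$$\sum_kw_k=\phi_s(x,y)+\psi_s(x,y).$$

Each entry lies on two lines. Its *rank* is the larger of their two positions in this order, and is at least $2$. For $j\ge1$, let the shell $z^j$ equal $x_ay_b$ on the nonblank entries with rank in $[2^j,2^{j+1})$, and zero elsewhere. The shells have two properties.

- Their weights are small: $z^j_{ab}/\bar n(s,a,b)\le w_{2^j}$.
- There are few of them. The matrix $z^j$ is determined by the ordered list of the first $\min\{2^{j+1}-1,A+B\}$ lines and their coordinates in $x$ or $y$. As $(x,y)$ varies, it takes at most $[(A+B)(M+1)]^{2^{j+1}}\le e^{2^{j+1}L}$ values.

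Apply (C.1) with $\ell=2^{j+2}L$ to every possible nonzero $z^j$. The total failure probability is at most $\sum_{j\ge1}2e^{-2^{j+1}L}\le e^{-L}$.

Since the weights are sorted, $2^{j-1}w_{2^j}\le\sum_{2^{j-1}<k\le2^j}w_k$. Summing over the shells therefore gives, for all grid vectors at once,

$$|x^\top E_V(s)y|\le\eta\,x^\top\Sigma_V(s)y+\frac{8L}\eta\sum_j2^{j-1}w_{2^j}\le\eta\,x^\top\Sigma_V(s)y+\lambda(\phi_s+\psi_s)(x,y).\tag{C.2}$$

**Step 3: leaving one state out.** For $u\in[0,H]$, replace coordinate $s$ of $\mathcal T$ by the constant $u$. The new map is still a contraction. Its fixed point $V^{s,u}$ does not depend on the samples at $s$.

Uniqueness of the fixed point gives $V^{s,\widehat V(s)}=\widehat V$. Moreover,

$$\|V^{s,u}-V^{s,u'}\|_\infty\le\max\big\{|u-u'|,\ (1-\alpha/H)\|V^{s,u}-V^{s,u'}\|_\infty\big\},$$

so $u\mapsto V^{s,u}$ is $1$-Lipschitz.

Apply Step 2 at state $s$ to $V^{s,u}$, for all $s$ and all $u\in\{0,H/M,\dots,H\}$. The failure probability is at most $S(M+1)e^{-L}\le\delta/2$. Outside this event, at each state (C.2) holds for some $V$ with $\|V-\widehat V\|_\infty\le H/M$.

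**Step 4: rounding.** For this $V$ we have $|\xi_V-\xi_{\widehat V}|\le2H/M$. On nonblank entries, $N(s,a,b)/n(s,a,b)\le NB$. Hence, entrywise,

$$|E_{\widehat V}|\le2NBH,\qquad|E_V-E_{\widehat V}|\le\frac{4NBH}M,\qquad\eta\,|\Sigma_V-\Sigma_{\widehat V}|\le\frac HM.$$

Round arbitrary probability vectors $x,y$ down to the grid. This changes $xy^\top$ by at most $(A+B)/M$ in entrywise $\ell_1$ norm, and it does not increase the right side of (C.2). The total rounding error is at most

$$\frac HM\big[2NB(A+B)+4NB+1\big]\le\frac HN.\qquad∎$$

### C.3 Proof of Lemma 3

Let $\mathbb E$ average over $(s,a,b)\sim d^{\mu,\nu}$ and $s'\sim P(\cdot\mid s,a,b)$. Every function $F$ on $\mathcal S$ satisfies

$$\gamma\,\mathbb EF(s')=\mathbb EF(s)-(1-\gamma)F(\rho).$$

Taking $F=V$ gives $H\,\mathbb ED=V^{\mu,\nu}(\rho)-V(\rho)$. Taking $F=V^2$ gives $\gamma\,\mathbb EV(s')^2\le\mathbb EV(s)^2$.

Next, we have

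$$\big(\gamma V(s)+\xi_V\big)^2=\big(r+\gamma V(s')\big)^2\le\gamma^2V(s')^2+2H,\qquad\mathbb E[\xi_V\mid s]=D(s)+(1-\gamma)V(s).$$

Expanding the square and averaging yields

$$\mathbb Ev\le2H+(\gamma-\gamma^2)\,\mathbb EV^2-2\gamma\,\mathbb E[VD]-2\gamma(1-\gamma)\,\mathbb EV^2\le2H-2\gamma\,\mathbb E[VD].$$

Write $e=\eta v+\beta\ge0$. If $-D\le e$, then $-\mathbb E[VD]\le H\,\mathbb Ee$. If $D\le e$, then

$$-\mathbb E[VD]=\mathbb E[(H-V)D]-H\,\mathbb ED\le H\,\mathbb Ee+H.$$

In both cases $\mathbb Ev\le4H+2H\,\mathbb Ee$. Since $2\eta H\le1/2$, it follows that $\mathbb Ee\le8\eta H+2\,\mathbb E\beta$. Finally, $\pm H\,\mathbb ED\le H\,\mathbb Ee$. ∎

## D Proof of Theorem 2

We embed matrix games into a Markov game and construct three hard families. The first two establish the term $N_{\mathsf{kn}}$, for the gap and for the value. In each of them $d_{\mathsf b}$ is fixed, so it may be revealed to the learner. The third establishes the extra term in $N_{\mathsf{un}}$.

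A sum of two terms is at most twice the larger, so the terms may be treated separately. Throughout, $c_2$ is sufficiently small and $O(\cdot)$ hides universal constants.

### D.1 A common construction

**The game.** There are $m=S-2\ge S/3$ ordinary states with reward $0$. There are also two absorbing states: *win*, with reward $1$, and *lose*, with reward $0$.

Each ordinary state $s$ has a payoff matrix $G_s\in[0,1]^{A\times B}$. Under $(a,b)$, the game stays at $s$ with probability $1-p$, moves to *win* with probability $pG_s(a,b)$, and otherwise moves to *lose*. The distribution $\rho$ puts mass $\omega/m$ on each ordinary state and the rest on *lose*.

Every ordinary state has the same occupancy $o$ under all policies, and

$$V^{\mu,\nu}(\rho)=\frac hm\sum_{s\le m}\mu(s)^\top G_s\,\nu(s)$$

for a constant $h$. Equilibria of the matrices $G_s$ form an NE. We use two versions:

- *Slow:* $p=1-\gamma$ and $\omega=1$. Then $o=\frac1{m(1+\gamma)}$ and $h=\frac{\gamma H}{1+\gamma}\ge H/3$.
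- *Fast:* $p=1$. Then $o=\frac\omega{mH}$ and $h=\gamma\omega H\ge\omega H/2$.

**The data.** Given nonnegative matrices $\Lambda_s$, define a measure $\Lambda$ equal to $o\Lambda_s(a,b)$ at ordinary states and to $1/(4AB)$ at each entry of the absorbing states. The ordinary states will always have total mass at most $1/2$. Let $d_{\mathsf b}$ be $\Lambda$ normalized, so that $d_{\mathsf b}\ge\Lambda$.

All equilibrium policies and opponents named below play uniformly at the absorbing states, where their density ratios are at most $4A\le C_0$. For any $C'\ge C_0$, such a policy $\mu$ is therefore $C'$-covered if $\mu(a\mid s)\le C'\Lambda_s(a,b)$ for all $s\le m$ and all $a,b$. The same criterion applies to $\nu$.

**Poissonization.** Suppose an algorithm fails with probability below $0.1$ on every instance with $C^\star\le C_0$. Draw a Poisson sample with intensity $16N\Lambda$. Its size has mean at least $8N$, so it is below $N$ with probability at most $2^{N-1}e^{-4N}\le0.02$.

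Running the algorithm on the first $N$ points gives failure probability below $0.12$. We derive contradictions in this Poisson model, in which the counts of distinct transitions are independent.

**Matching moments.** Let $Z+K\sim\mathsf{Binomial}(2K,1/2)$, and let $q=\mathbb P(Z=0)$. We have $\frac1{2\sqrt K}\le q\le\frac12$. The following lemma is proved in Appendix E.

**Lemma 4.**

1. *$Z$ is even with probability $1/2$. With $Z_+=\max\{Z,0\}$, we have $\mathbb E[Z_+\mid Z\text{ odd}]-\mathbb E[Z_+\mid Z\text{ even}]\ge q/2$.*
2. *Given $Z$, observe two independent Poisson variables with means $t(\frac12\pm\zeta Z)$, where $\zeta K\le\frac12$ and $t\zeta^2\le\frac1{32K}$. Their laws given that $Z$ is odd and given that $Z$ is even are within $4\cdot2^{-K}$ in total variation.*
3. *Draw $Z$ conditioned on $Z\ne0$, and let $t\le\frac1{16K}$. Observe a Poisson count with mean $tZ^2$ and, if the count is positive, a bit. The laws obtained when the bit is $\mathbf 1\{Z\text{ odd}\}$ and when it is $\mathbf 1\{Z\text{ even}\}$ are within $4\cdot2^{-K}$ in total variation.*

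Note that $4SAB\,2^{-K}\le0.01$.

### D.2 The leading term for the gap

Use the slow game with $\zeta=13\varepsilon/H$ and $k=\min\{\lfloor A/2\rfloor,\lfloor C/C_0\rfloor\}$. Then $kC_0\ge\min\{C,AC_0\}/3$. Draw independent uniform signs $\theta_{s,i}$ for $s\le m$ and $i\le k$, and define $G_s$ as follows.

- Column 1 pays $\frac12+\zeta$.
- In column 2, rows $2i-1$ and $2i$ pay $\frac12+\zeta\theta_{s,i}$ and $\frac12-\zeta\theta_{s,i}$. The remaining rows pay $\frac12-\zeta$.
- All other columns pay $1$.

Let $\Lambda_s=1/C_0$ on column 1. Let $\Lambda_s=1/(kC_0)$ on column 2 and on the rest of the first $2k$ rows, and let it vanish elsewhere. Its total mass is at most $4A/C_0\le1/4$.

Call a row *bad* if it pays $\frac12-\zeta$ in column 2. The uniform distribution on the $k$ other rows, paired with column 1, is a $C_0$-covered NE. Playing column 2 is $kC_0$-covered, and hence $C$-covered. Therefore

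$$\mathsf{Gap}_C\ge2\zeta hX,$$

where $X$ is the mass that $\widehat\mu$ places on bad rows, averaged over the ordinary states.

Each entry of column 2 has on average $t=16Npo/(kC_0)$ samples that leave the state. If $N\le c_2N_{\mathsf{kn}}(C)/K^2$, then $t\zeta^2K^2=O(c_2)$.

Let $J_+$ count the wins in row $2i-1$ and the losses in row $2i$ of this column, and let $J_-$ count the opposite outcomes. These are independent Poisson variables with means $t(1\pm2\zeta\theta_{s,i})$. The posterior log-odds of $\theta_{s,i}$ are

$$R=(J_+-J_-)\ell,\qquad\ell=\log\frac{1+2\zeta}{1-2\zeta}\le5\zeta.$$

Since $K\ell\le1$, the Poisson moment generating function gives

$$\mathbb Ee^{\pm KR}\le\exp\big(t(4\zeta K\ell+2K^2\ell^2)\big)\le\exp(70\,t\zeta^2K^2)\le e.$$

Thus $\mathbb P(|R|\ge1)\le2e^{1-K}$. With probability at least $0.99$, all $mk$ log-odds lie in $(-1,1)$.

On this event, every row is bad with posterior probability at least $1/4$. Hence $\mathbb E[X\mid\text{data}]\ge1/4$, and so $\mathbb P(X\ge1/8\mid\text{data})\ge1/7$. When $X\ge1/8$, the gap is at least $\zeta H/12>\varepsilon$. The failure probability is thus at least $0.99/7>0.12$, a contradiction.

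### D.3 The leading term for the value

Use the slow game. In column 1, row 1 pays $\frac12$, row 2 pays $\frac12+\zeta Z_s$, and the other rows pay $0$. All other columns pay $1$. Let $\Lambda_s=1/C_0$ on column 1 and on rows 1 and 2, and let it vanish elsewhere. Its total mass is at most $3A/C_0\le1/4$.

There is a pure $C_0$-covered NE, and

$$V^\star(\rho)=h\Big(\frac12+\frac\zeta m\sum_s(Z_s)_+\Big).$$

Suppose $N\le c_2N_{\mathsf{kn}}(C_0)/K^2$. The entry $(s,2,1)$ has on average $t=16Npo/C_0=O(c_2H^2/(K\varepsilon)^2)$ samples that leave the state.

**Case 1: $m\ge25600K^2$.** Take $\zeta=50\sqrt K\varepsilon/H$. Draw the $Z_s$ independently from the law of $Z$, conditioned to be odd under one hypothesis and even under the other. Lemma 4(2) applies, so the two laws of the data are within $0.01$ in total variation.

Under either hypothesis, $(Z_s)_+$ has variance at most $2\,\mathbb EZ^2=K$. By Chebyshev's inequality, its average over $s$ is within $1/(16\sqrt K)$ of its mean with probability at least $0.99$. On these events, Lemma 4(1) shows that the values under the two hypotheses are separated by at least $h\zeta/(8\sqrt K)>2\varepsilon$.

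The estimator thus yields a test whose two error probabilities are at most $0.13$. This contradicts the total variation bound.

**Case 2: $m<25600K^2$.** Take $\zeta=7\varepsilon/H$, and compare $Z_s\equiv0$ with $Z_s\equiv1$. The values differ by more than $2\varepsilon$. By (E.1) below, the $\chi^2$-divergence between the two laws is $e^{4mt\zeta^2}-1=O(c_2)$. This again rules out an accurate test.

### D.4 The cost of an unknown behavior policy

If $B<384K^2$, then $B\le H/\varepsilon$ and $N_{\mathsf{un}}\le2N_{\mathsf{kn}}$, so nothing remains to be proved. Assume therefore that $B\ge384K^2$ and

$$N\le c_2\min\{BC,AC_0\}\frac{SH^2}{K^2\varepsilon}.$$

Use the fast game with $\omega=17\sqrt K\varepsilon/H\le K^{-2}$. Let $I_1,I_2$ be disjoint sets of $\lfloor A/2\rfloor$ rows each, and let $J$ be the first $B-1$ columns. Put

$$W=\min\{|I_1|C_0,\ |J|C\}\ge\frac{\min\{AC_0,BC\}}3,\qquad g=\frac q{2(1-q)}\ge\frac1{4\sqrt K}.$$

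These choices give $hg>2\varepsilon$.

**Random blocks.** To make a block $I_i\times J$ random, draw for each entry an independent copy of $Z$ conditioned on $Z\ne0$, and set $\Lambda_s=Z^2/W$ there. Use fresh copies at each state. The block is of one of two types.

- In a *high* block, the payoff is $\mathbf 1\{Z\text{ odd}\}$, with mean $\frac12+g$.
- In a *low* block, the payoff is $\mathbf 1\{Z\text{ even}\}$, with mean $\frac12-g$.

Column $B$ pays $\frac12+\frac34g$ and has $\Lambda_s=1/C_0$. Every other entry outside the random blocks pays $\frac12-\frac34g$ and has $\Lambda_s=1/W$.

Since $AB/W\le1/4$, the ordinary states have total mass at most $\omega(1/16+K^2/4)\le1/2$. Column $B$ and the uniform distributions on $I_1$ and $I_2$ are $C_0$-covered. The uniform distribution on $J$ is $C$-covered.

Both sides of a block have length at least $128K^2$. By Hoeffding's inequality, all row and column averages of the random blocks are within $g/4$ of their means, except with probability $4SABe^{-K}\le0.01$. Call such instances *regular*.

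A random entry is sampled a Poisson number of times with mean $tZ^2$, where $t=16No/W=O(c_2K^{-3/2})$. Its samples reveal only its payoff bit. By Lemma 4(3), changing the types of the random blocks changes the law of the data by at most $0.01$ in total variation.

**The gap.** Under hypothesis $i\in\{1,2\}$, let $I_i\times J$ be high and the other block low, at every ordinary state. In a regular instance, the uniform distribution on $I_i$ and column $B$ form a $C_0$-covered NE with payoff $\frac12+\frac34g$.

Against the uniform distribution on $J$, rows in $I_i$ earn at most $\frac12+\frac54g$, and all other rows earn at most $\frac12-\frac34g$. If $\widehat\mu$ puts average mass at most $1/2$ on $I_i$, its average payoff is at most $\frac12+\frac14g$. Then $\mathsf{Gap}_C\ge hg/2>\varepsilon$. A successful output therefore identifies $i$.

**The value.** Take $C=C_0$. Make only $I_1\times J$ random, high at all states under one hypothesis and low at all states under the other.

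A regular high instance has the NE described above, with value $h(\frac12+\frac34g)$. In a regular low instance, the uniform distributions on $I_2$ and $J$ form a $C_0$-covered NE, with value $h(\frac12-\frac34g)$. These values differ by more than $2\varepsilon$, so a successful estimate identifies the hypothesis.

For both tasks we obtain a test whose two error probabilities are at most $0.13$, between laws within $0.01$ in total variation. This contradiction proves Theorem 2. ∎

## E Auxiliary lemma for Theorem 2

We prove Lemma 4. A finite difference of order $2K$ annihilates polynomials of lower degree, so

$$\mathbb E[(-1)^ZZ^j]=0\qquad\text{for }0\le j<2K.$$

We also use the fact that $\sum_{j\ge K}u^j/j!\le2^{1-K}$ for $0\le u\le K/8$, which follows from $j!\ge(j/e)^j$.

(1) The case $j=0$ shows that the two parities are equally likely. Write $Z=Z'+U$, where $Z'$ is defined like $Z$ with $K-1$ in place of $K$. Here $U$ is independent of $Z'$ and equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

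The second difference of $z\mapsto z_+$ is $\mathbf 1\{z=0\}$. Hence $\mathbb E[(-1)^ZZ_+]=-\frac14\mathbb P(Z'=0)$. The difference of the conditional means is therefore $\frac12\mathbb P(Z'=0)\ge q/2$.

(2) Let $\ell_z$ be the likelihood ratio of the observation given $Z=z$ against $Z=0$. A direct calculation with Poisson laws gives

$$\mathbb E_0[\ell_z\ell_{z'}]=\exp(4t\zeta^2zz').\tag{E.1}$$

The total variation distance equals $\mathbb E_0\big|\mathbb E_Z[(-1)^Z\ell_Z]\big|$. By the Cauchy–Schwarz inequality and (E.1), its square is at most

$$\sum_{j\ge0}\frac{(4t\zeta^2)^j}{j!}\big(\mathbb E[(-1)^ZZ^j]\big)^2\le\sum_{j\ge2K}\frac{(4t\zeta^2K^2)^j}{j!}\le2^{1-2K}.$$

(3) A zero count has the same probability under both laws. The atom $Z=0$ would contribute nothing to positive counts. The total variation distance is therefore

$$\frac1{1-q}\sum_{i\ge1}\Big|\mathbb E\Big[(-1)^Ze^{-tZ^2}\frac{(tZ^2)^i}{i!}\Big]\Big|.$$

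Expand the exponential. All terms of degree below $K$ in $Z^2$ vanish, and the rest sum to at most

$$2\sum_{j\ge K}\frac{(2tK^2)^j}{j!}\le4\cdot2^{-K}.\qquad∎$$
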